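# The exact exponent of the gain from enlarging p-norm neighborhoods via least values of proximity measure functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao proposed to enlarge a neighborhood of the central path by evaluating its proximity measure at the minimizing barrier parameter instead of at the duality gap. We study how many iterations this can save on a single linear program. For fixed $1\le p\le\infty$ and a fixed radius $\tau\in(0,1)$, we compare the least numbers of straight steps that achieve a given reduction of the gap inside the usual and the enlarged feasible $p$-norm neighborhoods. The largest ratio over problems with $n$ variables is $\Theta(n^{3-2p})$ for $1\le p<3/2$, $O(\log n)$ for $3/2\le p<2$, and $\Theta(n^{1-2/p})$ for $2\le p\le\infty$. Thus the enlargement can save a power of $n$ exactly when $p\notin[3/2,2]$.

*Keywords:* Linear programming; Interior-point algorithms; Neighborhoods; Lower bounds; Straight line complexity

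## 1. Introduction

We study the linear program
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},$$
where $A$ has $n$ columns and full row rank. The set
$$\mathcal F=\{z=(x,s)>0:\ Ax=b,\ A^Ty+s=c\text{ for some }y\}$$
is assumed to be nonempty. Put $\mu(z)=x^Ts/n$, which we call the gap of $z$, and
$$\delta_p(z,\nu)=\Big\|\frac{xs}{\nu}-e\Big\|_p .$$
For $0<\tau<1$, this proximity measure defines two neighborhoods of the central path:
$$\mathcal N_p(\tau)=\{z\in\mathcal F:\ \delta_p(z,\mu(z))\le\tau\},\qquad 
\mathcal N_p^*(\tau)=\{z\in\mathcal F:\ \min_{\nu>0}\delta_p(z,\nu)\le\tau\}.$$
The first is the usual one, and the second contains it. Peng, Terlaky and Zhao [8] used the minimizing parameter for a self-regular measure. Zhao [11] proposed it as a general way to enlarge neighborhoods, and adapted the Mizuno–Todd–Ye method [6] to $\mathcal N_2^*$ and $\mathcal N_\infty^*$. The iteration bounds in [11] have the same order as the classical ones, so they do not tell us how much the enlargement can achieve.

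To answer this question independently of search directions and step rules, we count line segments. For $\mu_0>\mu_1>0$, let $S(\mathcal N;\mu_0,\mu_1)$ be the least number of segments of a polygonal path in $\mathcal N$ that starts with gap at least $\mu_0$ and ends with gap at most $\mu_1$. Every method whose steps are segments in $\mathcal N$ needs at least this many steps. The *gain* of the enlargement is
$$\Gamma_p(n,\tau)=\sup\frac{S(\mathcal N_p(\tau);\mu_0,\mu_1)}{S(\mathcal N_p^*(\tau);\mu_0,\mu_1)}\ \ge 1,$$
where the supremum is over all problems with $n$ variables and all $\mu_0>\mu_1>0$. We prove that, for fixed $p$ and $\tau$,
$$\Gamma_p(n,\tau)=\begin{cases}\Theta(n^{3-2p}),&1\le p<3/2,\\ O(\log n),&3/2\le p<2,\\ \Theta(n^{1-2/p}),&2\le p\le\infty.\end{cases}\tag{1}$$
The upper bounds limit, on each individual problem, every method that takes straight steps in $\mathcal N_p^*(\tau)$. The lower bounds come from problems that one predictor step in $\mathcal N_p^*(\tau)$ solves from a suitable start. The threshold $3/2$ is specific to least values: for every $1<p<2$, any fixed increase of the radius can save the larger factor $\Omega(n^{2/p-1})$.

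We briefly review the related work. Worst-case lower bounds for interior-point methods appear in [4,7,10]. Our use of repeated inequalities follows [4,7]. Counting segments goes back to Allamigeon, Benchimol, Gaubert and Joswig [1].

The closest result is due to Allamigeon, Dadush, Loho, Natura and Végh [2], who call the segment count *straight line complexity*. Their Theorem 1.1 replaces each segment in a fixed wide neighborhood by $O(n^{3/2}\log n)$ iterations in a 2-norm neighborhood. This gives $\Gamma_p=O(n^{3/2}\log n)$ for $p\ge2$. Dadush, Ma, Natura and Végh [3] give a method that is optimal up to a constant factor in the 2-norm neighborhood. The case $p=2$ of (1) is in line with their work, and we do not claim it as new. Our concern is the other norms, and the separation of two neighborhoods with the same norm and the same radius.

Section 2 shows how to shift the complementarity products along a segment. Section 3 uses this to prove the upper bounds in (1). Section 4 constructs the examples, and Section 5 concludes.

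We use the following notation. The vector of ones is $e$, and $e_1$ is the first unit vector. Products, quotients and functions of vectors are componentwise. We write
$$\langle v\rangle=\frac1n\sum_iv_i,\qquad M_r(v)=\langle|v|^r\rangle^{1/r},\qquad w(z)=\frac{xs}{\mu(z)},\qquad u(z)=w(z)-e.$$
Thus $u(z)\perp e$, and $M_r(v)$ is nondecreasing in $r>0$. We put $\psi(t)=t-1-\log t$ and $\kappa=(1+\tau)/(1-\tau)$. Unless stated otherwise, $C$ and the constants in $O,\Omega,\Theta$ depend only on $p$ and $\tau$. The letters $b,c$ no longer refer to the problem data.

## 2. Paths based on shifted complementarity products

We use two standard facts. First, for any four points of $\mathcal F$,
$$(x^1-x^2)^T(s^3-s^4)=0,\tag{2}$$
so $\mu$ is affine on $\mathcal F$. Second, $z\mapsto xs$ is a homeomorphism of $\mathcal F$ onto the positive orthant [5].

Call $z$ *balanced* if $w(z)\in[1/\kappa,\kappa]^n$. If $z\in\mathcal N_p^*(\tau)$, then $v=\gamma w(z)-e$ satisfies $\|v\|_p\le\tau$ for some $\gamma>0$. Here $\gamma=1+\langle v\rangle\in[1-\tau,1+\tau]$ and $u(z)=(v-\langle v\rangle e)/\gamma$. Hence $z$ is balanced, and with $t=1-1/\gamma$ we have
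$$\|u(z)\|_p\le\kappa,\qquad \|u(z)+te\|_p\le\tau(1-t),\qquad |t|\le\kappa.\tag{3}$$

We begin with three auxiliary results.

**Lemma 2.1.** *Let $w,\xi,\zeta$ be positive vectors with $\sum_iw_i(\xi_i-1)(\zeta_i-1)=0$, and put $w'=w\xi\zeta$. Then*
$$\sum_iw_i|\xi_i-1||\zeta_i-1|\le2\sum_i\big(\sqrt{w_i'}-\sqrt{w_i}\big)^2,\tag{4}$$
$$\sum_iw_i(\xi_i+\zeta_i-2)=\sum_i(w_i'-w_i),\qquad \sum_iw_i\big(\psi(\xi_i)+\psi(\zeta_i)\big)=\sum_iw_i\psi(w_i'/w_i).\tag{5}$$

**Proof.** We have
$$w_i(\xi_i-1)(\zeta_i-1)=\big(\sqrt{w_i'}-\sqrt{w_i}\big)^2-w_i\big(\sqrt{\xi_i}-\sqrt{\zeta_i}\big)^2.$$
The two nonnegative terms on the right have equal sums, which gives (4). The first identity in (5) is the hypothesis expanded. Subtracting $\sum_iw_i\log(\xi_i\zeta_i)$ gives the second. □

**Lemma 2.2.** *Let $z,z'$ be balanced points with the same gap, and let $0<\rho\le1$. They are joined by a path in $\mathcal F$ with $O(1+\|u(z)-u(z')\|_2/\rho)$ segments, along which $u$ stays within Euclidean distance $\rho$ of $[u(z),u(z')]$.*

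**Proof.** Divide $[w(z),w(z')]$ into $m$ equal parts, and join the corresponding points of gap $\mu(z)$. Write two consecutive points as $(x,s)$ and $(\xi x,\zeta s)$, with normalized products $w$ and $w'$. Between them the normalized products are
$$(1-\lambda)w+\lambda w'-\lambda(1-\lambda)\,w(\xi-e)(\zeta-e),\qquad 0\le\lambda\le1.\tag{6}$$
By (2) and (4), the last term has norm $O(\|u(z)-u(z')\|_2^2/m^2)$. An $m$ of the stated order makes this at most $\rho^2\le\rho$. □

The next lemma is a Lipschitz form of the polarization phenomenon found in [2].

**Lemma 2.3.** *A segment of balanced points has a parametrization $z(\theta)$, $0\le\theta\le1$, with $\mu$ nondecreasing and with the following property. For each $i$, after possibly interchanging the names $x_i$ and $s_i$, the functions $\log x_i$ and $\log(s_i/\mu)$ are $C$-Lipschitz in $\theta$.*

**Proof.** Write the segment as $(1-\lambda)z^0+\lambda z^1$, with $\varepsilon=\mu(z^0)/\mu(z^1)\le1$. Put $X=x_i^0/x_i^1$ and $Y=s_i^0/s_i^1$, choosing the names so that $X\ge Y$. Let $\ell_a(\lambda)=(1-\lambda)a+\lambda$. Since the points are balanced,
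$$\kappa^{-2}\ell_\varepsilon\le\ell_X\ell_Y\le\kappa^2\ell_\varepsilon\quad\text{on }[0,1].$$
Taking $\lambda=1/2$ gives $X\le4\kappa^2$. If $X<1$, taking $\lambda=X$ gives $4X^2\ge\kappa^{-2}X$. Thus $X=\Theta(1)$, and $\lambda=0$ gives $Y=\Theta(\varepsilon)$. It follows that
$$(\log\ell_X)'=O(1),\qquad \Big(\log\frac{\ell_Y}{\ell_\varepsilon}\Big)'=\frac{\varepsilon-Y}{\ell_Y\ell_\varepsilon}=O\Big(\frac{\varepsilon}{\ell_\varepsilon^2}\Big).$$
Take $\theta=\frac12(\lambda+\lambda/\ell_\varepsilon)$, whose derivative is $\frac12(1+\varepsilon/\ell_\varepsilon^2)$. □

For $d\perp e$ with $w(z)+d>0$, let $z^d\in\mathcal F$ be the point with the same gap as $z$ and with $w(z^d)=w(z)+d$. This map bends a segment into a curve. We now show that the number of chords needed to follow this curve does not depend on how much the gap changes. The proof charges the chords to the variation of a logarithmic barrier, in the spirit of the curvature estimates of [9].

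**Theorem 2.1.** *Let $Z=[z^0,z^1]$ be a segment of balanced points. Let $d\perp e$ satisfy $w(z)+d\in[1/\kappa,\kappa]^n$ on $Z$, and let $0<\rho\le1$. Then $(z^0)^d$ and $(z^1)^d$ are joined by a path in $\mathcal F$ with $O(1+\|d\|_2^2/\rho^2)$ segments, each point $z'$ of which satisfies*
$$\|u(z')-u(z)-d\|_2\le\rho\quad\text{for some }z\in Z.$$

**Proof.** We may assume $D=\|d\|_2>0$. Use the parametrization and the names of Lemma 2.3. Every consequence of (2) used below is unchanged when $x_i$ and $s_i$ are interchanged. After cutting $Z$ into $O(1)$ parts, we may assume that $\theta$ ranges over an interval $J$ whose length is at most a sufficiently small constant.

Write $z(\theta)^d=(\xi x,\zeta s)$ and $w'=w+d=w\xi\zeta$. By (2) and (5),
$$\sum_iw_i(\xi_i+\zeta_i)=2n,\qquad \sum_i\big(\psi(\xi_i)+\psi(\zeta_i)\big)=O(D^2).\tag{7}$$
Define
$$H(\theta)=\sum_i\big(w_i(\xi_i-1)-w_i'\log\xi_i\big)=\sum_i\big(w_i\psi(\xi_i)-d_i\log\xi_i\big).$$
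We have $|d_i|\le\kappa$ and $\min\{|\log t|,\log^2t\}\le C\psi(t)$. Hence $|d_i\log\xi_i|\le C(d_i^2+\psi(\xi_i))$, and so $|H|=O(D^2)$.

*Step 1. A two-point inequality.* Let $\theta_1<\theta_2$ in $J$ and $\Delta=\theta_2-\theta_1$. In this step, subscripts indicate the parameter value, and sums run over the coordinates. For $(a,b)=(1,2)$ or $(2,1)$, put
$$Q_{ab}=\sum w_b'\,\psi(\xi_a/\xi_b),\qquad T_{ab}=\sum\frac{x_as_b}{\mu_b}(\xi_a-1)(\zeta_b-1).$$
Applying (2) to the differences $z^d-z$ at the two parameter values gives
$$\mu_2T_{12}+\mu_1T_{21}=0.\tag{8}$$
By (7) and $\sum w_b=\sum w_b'=n$,
$$\begin{aligned}
\sum w_b(\xi_a-1)(\zeta_b-1)&=\sum\big(w_b'(\xi_a/\xi_b-1)-w_b(\xi_a-\xi_b)\big)\\
&=Q_{ab}+H_b-H_a-\sum(w_b-w_a)\psi(\xi_a)\\
&=Q_{ab}+H_b-H_a+O(\Delta D^2).
\end{aligned}\tag{9}$$
The last equality uses $\|w_b-w_a\|_\infty=O(\Delta)$, which follows from Lemma 2.3.

For positive numbers $t\le1$ and $t'$ we have $|t-1||t'-1|\le C(\psi(t)+\psi(t'))$, as one checks separately for $t'\le2$ and $t'>2$. So the negative terms on the left of (9) have total size $O(D^2)$. Therefore
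$$\sum w_b|\xi_a-1||\zeta_b-1|\le Q_{ab}+CD^2.$$
Lemma 2.3 also gives $x_as_b/\mu_b=w_b(1+O(\Delta))$ in each coordinate. Since $J$ is short,
$$T_{ab}\ge\tfrac12Q_{ab}+H_b-H_a-C\Delta D^2.$$
Substitute this in (8), discard $Q_{21}\ge0$, and write $Q(\theta_1,\theta_2)$ for $Q_{12}$. We obtain
$$0\le\tfrac12Q(\theta_1,\theta_2)\le\Big(1-\frac{\mu_1}{\mu_2}\Big)(H_1-H_2)+C\Delta D^2.\tag{10}$$

*Step 2. Summation.* We claim that every finite increasing sequence $(\theta_k)$ in $J$ satisfies
$$\sum_kQ(\theta_{k-1},\theta_k)=O(D^2).\tag{11}$$
Cut $J$ into consecutive closed intervals $I_1,\dots,I_L$ such that $\mu$ doubles on each, except that on $I_L$ it at most doubles. Let $h_j^+$ and $h_j^-$ be the maximum and the minimum of $H$ on $I_j$. Applying (10) to points of $I_j$ and $I_{j+2}$ gives
$$h_{j+2}^+-h_j^-\le CD^2\,|I_j\cup I_{j+1}\cup I_{j+2}|.$$
Sum over $j$ and use $|H|=O(D^2)$ for the at most four remaining terms. This yields $\sum_j(h_j^+-h_j^-)=O(D^2)$.

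Now $|H(\theta_{k-1})-H(\theta_k)|$ is at most the sum of $h_j^+-h_j^-$ over those $I_j$ that meet $[\theta_{k-1},\theta_k]$. For fixed $j$, the factors $1-\mu(\theta_{k-1})/\mu(\theta_k)$ of the intervals meeting $I_j$ add up to at most $2+\log2$. Indeed, at most two of these intervals are not contained in $I_j$, and the others contribute at most $\log 2$. Summing (10) proves (11).

*Step 3. Choice of the chords.* Let $\rho'$ be a sufficiently small constant multiple of $\rho$. Starting from the left end of $J$, let $\theta_k$ be the largest $\theta\in J$ with
$$0\le\theta-\theta_{k-1}\le\rho'/D,\qquad Q(\theta_{k-1},\theta)\le\rho'^2.$$
By continuity, one of the two upper bounds is attained at every step that does not reach the right end of $J$. By (11), there are $O(1+D^2/\rho^2)$ steps. Join the points $z(\theta_k)^d$ in order.

Since $\rho'$ is small, the values of $\log\xi$ at $\theta_{k-1}$ and $\theta_k$ differ by $O(\rho')$ in the Euclidean norm. The vector $\log(\xi\zeta)=\log(e+d/w)$ is $CD$-Lipschitz in that norm, so it varies by $O(\rho')$ on $[\theta_{k-1},\theta_k]$. Hence the two values of $\log\zeta$ also differ by $O(\rho')$.

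Let $z'$ be a convex combination of $z(\theta_{k-1})^d$ and $z(\theta_k)^d$, and let $z$ be the same combination of $z(\theta_{k-1})$ and $z(\theta_k)$. Then $\mu(z')=\mu(z)$. Moreover, $x_i'/x_i$ lies between the two values of $\xi_i$, and $s_i'/s_i$ lies between the two values of $\zeta_i$. Thus
$$\Big\|\log\frac{w(z')}{w(z)+d}\Big\|_2=O(\rho'),$$
which gives the assertion. □

## 3. Upper bounds for p-norm neighborhoods

We shall cut a segment in $\mathcal N_p^*(\tau)$ into pieces and shift each piece into $\mathcal N_p(\tau)$. The first lemma supplies the pieces.

**Lemma 3.1.** *Let $Z\subset\mathcal F$ be a segment, $\|\cdot\|$ any norm, $R>0$ and $0<\eta<1$. The set $\{z\in Z:\|u(z)\|\le R\}$ is covered by $O(1/\eta)$ closed subsegments of $Z$, on each of which the values of $u$ have diameter at most $\eta R$. The constant is absolute.*

**Proof.** Along $Z$, the vector $\mu u=xs-\mu e$ is a polynomial of degree at most two. Hence $u$ takes values in a space of dimension at most three. By Auerbach's lemma, this space has linear coordinates $f_j$ with $\max_j|f_j(u)|\le\|u\|\le\sum_j|f_j(u)|$.

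Each $f_j(u)$ is a quadratic divided by a positive affine function. So it is constant or takes each value at most twice. Cut $Z$ wherever a nonconstant $f_j(u)$ equals an integer multiple of $\eta R/3$ lying in $[-2R,2R]$. Keep the pieces containing a point with $\|u\|\le R$. On these, each $f_j(u)$ varies by at most $\eta R/3$. □

Shifting each piece all the way to the central path is too expensive when $1<p<2$. The next lemma finds a cheaper shift. It removes the small deviations and only shrinks the large ones. The threshold $3/2$ enters through the exponent
$$r=\max\{1,\,2p-2\}.$$

**Lemma 3.2.** *Let $1<p<2$. There are $\eta\in(0,1/4)$ and $n_0$, depending only on $p$ and $\tau$, with the following property for $n\ge n_0$. Let $R\ge\tau/(4n)$, and let $z^0\in\mathcal N_p^*(\tau)$ satisfy $R/2\le M_r(u(z^0))\le R$. Then there is $d\perp e$ with $\|d\|_2^2=O(nR^{2p-r})$ such that*
$$\|u(z)+d+\omega\|_p\le\tau$$
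*whenever $z\in\mathcal N_p^*(\tau)$, $M_r(u(z)-u(z^0))\le\eta R$ and $M_2(\omega)\le\eta R$.*

**Proof.** Put $f(v)=\langle|v|^p\rangle$ and $g(t)=\operatorname{sign}(t)|t|^{p-1}$. We have $|g(t)-g(t')|\le2|t-t'|^{p-1}$, and the derivative of $|t|^p$ is $pg(t)$. Hence, for real $a,b,q$,
$$|a+b|^p\le|a|^p+2|a|^{p-1}|b|+2|b|^p,\tag{12}$$
$$\big|(|a+q+b|^p-|a+q|^p)-(|a+b|^p-|a|^p)\big|\le4|b||q|^{p-1}.\tag{13}$$
Taking $a=0$ in (13) and averaging gives
$$f(v+be)\ge f(v)+|b|^p-4|b|M_r(v)^{p-1}.\tag{14}$$

Let $u^0=u(z^0)$, let $t_0$ minimize $f(u^0+te)$, and put
$$v^0=u^0+t_0e,\qquad \sigma=M_r(v^0).$$
Then $\langle g(v^0)\rangle=0$ and $\|v^0\|_\infty\le\|u^0\|_p\le\kappa$. By (14), $|t_0|=O(R)$. Also $|t_0|=|\langle v^0\rangle|\le\sigma$, so $M_r(u^0)\le2\sigma$. Therefore $R/4\le\sigma\le CR$.

Let $z,\omega$ be as in the statement. Put $u=u(z)$, $q=u-u^0$, $v=v^0+q$ and $\epsilon=4\eta<1$. Then
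$$M_r(q)\le\epsilon\sigma,\qquad M_2(\omega)\le\epsilon\sigma,\qquad M_r(v)\le2\sigma.$$

*Step 1. The vector $v$ nearly lies in the ball of radius $\tau$.* Take $t$ from (3) and put $b=t-t_0$. Then
$$f(v+be)\le\tau^p/n+C(|b|+\sigma)/n.$$
Since $\sigma\ge\tau/(16n)$, we have $1/n=O(n^{p-2}\sigma^{p-1})$. So, for $n$ sufficiently large in terms of $\epsilon$,
$$f(v+be)\le\tau^p/n+\epsilon(|b|+\sigma)\sigma^{p-1}.$$
If $|b|^{p-1}\ge9\sigma^{p-1}$, then (14) gives $f(v+be)\ge f(v)+|b|\sigma^{p-1}$. Otherwise $|b|=O(\sigma)$, and convexity together with $\langle g(v^0)\rangle=0$ gives
$$f(v+be)\ge f(v)+pb\langle g(v)\rangle\ge f(v)-4|b|(\epsilon\sigma)^{p-1}.$$
In both cases,
$$f(v)\le\tau^p/n+C\epsilon^{p-1}\sigma^p.\tag{15}$$

*Step 2. The shift.* Note that $r<p$. Call $i$ *large* if $|v_i^0|^{p-r}>10\sigma^{p-r}$, and set
$$h_i=\begin{cases}10\sigma^{p-r}|v_i^0|^{r-p}\,v_i^0,& i\text{ large},\\ v_i^0,&\text{otherwise},\end{cases}\qquad d=\langle h\rangle e-h.$$
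With $k=r+1-p$ we have $|h_i|\le10\sigma^{p-r}|v_i^0|^k$ for all $i$. Since $2k\ge r$ and $\|v^0\|_\infty\le\kappa$,
$$\|d\|_2^2\le\|h\|_2^2\le C\sigma^{2(p-r)}\,n\sigma^r=O(nR^{2p-r}).$$

Let $\beta\in[0,1]$ be the fraction of $\sum_i|v_i^0|^r$ contributed by the large indices, and put $a=v^0-h$. Then $|a_i|=|v_i^0|-|h_i|$ and $M_r(a)\le\beta^{1/r}\sigma$. Jensen's inequality and $p/r\le2$ give
$$f(v^0)-f(a)\ge\langle|h||v^0|^{p-1}\rangle\ge\big((1-\beta)^{p/r}+10\beta\big)\sigma^p\ge(1+8\beta)\sigma^p.\tag{16}$$

*Step 3. The shifted vector.* We have $u+d+\omega=v-h+\omega'$, where $\omega'=\omega-\langle a\rangle e$ satisfies $M_2(\omega')\le(\beta^{1/r}+\epsilon)\sigma$. By (12), the Cauchy–Schwarz inequality and $2p-2\le r$,
$$\begin{aligned}
f(a+\omega')-f(a)&\le2M_r(a)^{p-1}M_2(\omega')+2M_2(\omega')^p\\
&\le4(\beta^{1/r}+\epsilon)^p\sigma^p\le8(\beta+\epsilon)\sigma^p.
\end{aligned}$$
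Together with (16), this gives
$$f(v^0-h+\omega')-f(v^0)\le-(1-8\epsilon)\sigma^p.$$
By (13), replacing $v^0$ by $v$ in both terms changes the left side by at most
$$4\big\langle(|h|+|\omega'|)\,|q|^{p-1}\big\rangle\le4(10+2)\epsilon^{p-1}\sigma^p.$$
Here we used Hölder's inequality with $k+(p-1)=r$ for $h$, and the Cauchy–Schwarz inequality for $\omega'$. Adding (15), we obtain
$$f(u+d+\omega)\le\tau^p/n-(1-C\epsilon^{p-1})\sigma^p.$$
It remains to choose $\epsilon$ small and then $n_0$ large. □

We can now prove the upper bounds in (1).

**Theorem 3.1.** *Fix $p\in[1,\infty]$ and $\tau\in(0,1)$, and let $n\ge2$. Every path with $T$ segments in $\mathcal N_p^*(\tau)$ can be replaced by a path in $\mathcal N_p(\tau)$ with the same initial and final gaps and with*

(i) *$O(n^{3-2p}\,T)$ segments if $1\le p<3/2$;*

(ii) *$O(T\log n)$ segments if $3/2\le p<2$;*

(iii) *$O(n^{1-2/p}\,T)$ segments if $2\le p\le\infty$.*

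**Proof.** Call a pair $(d,\rho)$, with $d\perp e$ and $\rho>0$, *admissible* for a subsegment $Z$ of the path if
$$\|u(z)+d+\omega\|_p\le\tau\quad\text{for all }z\in Z\text{ and }\|\omega\|_2\le\rho.$$
This forces $\rho\le1$ and $w(z)+d\in[1/\kappa,\kappa]^n$. Call $1+\|d\|_2^2/\rho^2$ the *cost* of the pair.

Suppose that each segment of the path is covered by finitely many closed pieces with admissible pairs, and that pieces sharing a point have values of $\rho$ within a constant factor. Shrink or discard pieces so that they subdivide the path. Theorem 2.1 replaces each piece by a path in $\mathcal N_p(\tau)$. At a junction $z$ with pairs $(d,\rho)$ and $(d',\rho')$, join $z^d$ to $z^{d'}$ by Lemma 2.2 with tolerance $\min\{\rho,\rho'\}$. This connection lies in $\mathcal N_p(\tau)$ by convexity of the norm. The total number of segments is at most a constant times the total cost. It remains to cover one segment cheaply.

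*Case 1: $p=1$, or $p\ge2$, or $1<p<2$ and $n<n_0$.* By (3) and Lemma 3.1, the segment is covered by $O(1)$ pieces on which $u$ has $p$-norm diameter at most $\tau/2$. On each piece choose a point $z^0$ and put
$$d=-u(z^0),\qquad \rho=\tfrac{\tau}{2}\min\{1,n^{1/2-1/p}\}.$$
This pair is admissible, and $\|d\|_2\le\kappa\max\{1,n^{1/2-1/p}\}$. Its cost is $O(n^{|1-2/p|})$, which is the required order in this case.

*Case 2: $1<p<2$ and $n\ge n_0$.* Take $\eta$ from Lemma 3.2 and put $R_j=2^j\tau/(4n)$ for $j\ge0$. Apply Lemma 3.1 with the norm $M_r$ and $R=R_j$. For $j\ge1$, keep the pieces containing a point with $R_j/2\le M_r(u)\le R_j$. For $j=0$, keep those containing a point with $M_r(u)\le R_0$. These pieces cover the segment. There are $O(1)$ of them at each level $j$, and only $O(\log n)$ levels occur because $M_r(u)\le\kappa$.

At level $j$, put $\rho=\eta R_j\sqrt n$. On such a piece $M_r(u)\le2R_j$, and also $M_r(u)\ge R_j/4$ if $j\ge1$. Hence pieces sharing a point have values of $\rho$ within a factor $8$.

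At level $0$ the shift $d=0$ is admissible, since $\|u+\omega\|_p\le\|u+\omega\|_1\le3nR_0<\tau$. At level $j\ge1$, Lemma 3.2 gives an admissible pair of cost $O(1+R_j^{2p-2-r})$. For $p\ge3/2$ the exponent is zero, so the total cost is $O(\log n)$. For $p<3/2$ the total cost is
$$O\Big(\log n+\sum_{j\ge1}(n2^{-j})^{3-2p}\Big)=O(n^{3-2p}).\qquad\square$$

## 4. Linear programs attaining the bounds

All our examples have one form. Let $K\ge1$. Let $G$ be a matrix with $n-2K$ rows, $K$ or $K+1$ columns, and full column rank. Let $w^*>0$ satisfy $G^Tw^*=0$. For $\Lambda>1$ put $\varepsilon_k=\Lambda^{-2k}$, and consider the problem in dual form
$$\max\Big\{-\sum_{k=1}^K\varepsilon_kr_k:\ \ e+Gy\ge0,\quad r_k+y_k\ge0,\quad r_k-y_k\ge0\quad(1\le k\le K)\Big\}.\tag{17}$$
It has $n$ inequalities. Their multipliers $\hat x,x_k^+,x_k^-$ are the primal variables, and the primal equations are
$$x_k^++x_k^-=\varepsilon_k,\qquad (G^T\hat x)_k=x_k^--x_k^+\qquad(k\le K),$$
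together with $(G^T\hat x)_{K+1}=0$ if that column is present.

The set $\mathcal F$ contains the ray $z(t)$, $t>0$, given by
$$y=0,\qquad r_k=2t/\varepsilon_k,\qquad \hat x=tw^*,\qquad x_k^\pm=\varepsilon_k/2.\tag{18}$$
Its vector of products is $t(w^*,e)$. Thus its proximity to the central path is constant, and its endpoint $z(0)$ is optimal. The direction $z(0)-z(t)$ satisfies $s\Delta x+x\Delta s=-xs$, so it is the usual predictor direction.

We call $(G,w^*)$ an *obstruction of order $K$* if, for each $k\in\{1,\dots,K\}$, the following system in $(x,y,u)$ has no solution:
$$\begin{gathered}
x\ge0,\qquad s=e+Gy\ge0,\qquad y_l=0\ \ (l\le k),\qquad (G^Tx)_l=0\ \ (l\ge k),\\
x_is_i=1+u_i\ \ (i\le n-2K),\qquad u\in\mathbb R^n,\quad u\perp e,\quad \|u\|_p\le\tau.
\end{gathered}\tag{19}$$

**Lemma 4.1.** *Let $(G,w^*)$ be an obstruction of order $K$. For all sufficiently large $\Lambda$, problem (17) satisfies*
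$$S(\mathcal N_p(\tau);\Lambda^{-1},\Lambda^{-2K-1})\ge K+1.$$

**Proof.** In this proof constants may depend on $n,G,w^*$, but not on $\Lambda$. Let $z\in\mathcal F$ have gap $\mu$, and choose $z(t)$ with the same gap. By (2), $x^Ts(t)+x(t)^Ts=2n\mu$. Together with the constraints, this gives
$$e^T\hat x\le2n\mu,\qquad |y_l|\le r_l\le2n\mu/\varepsilon_l,\qquad |(G^T\hat x)_l|\le\varepsilon_l\qquad(l\le K).\tag{20}$$
Also $y=O(1)$, because $e+Gy\ge0$, $(w^*)^T(e+Gy)=(w^*)^Te$, and $G$ has full column rank.

The $K$ intervals $(\varepsilon_k/\Lambda,\varepsilon_k\Lambda)$ are disjoint and lie between the two prescribed gaps. If a path has at most $K$ segments, one of these intervals contains the gap of no vertex. Then $\mathcal N_p(\tau)$ contains a segment whose ends $z^-$ and $z^+$ have gaps $\varepsilon_k/\Lambda$ and $\varepsilon_k\Lambda$. The point of gap $\varepsilon_k$ on it is
$$z=\frac{\Lambda z^-+z^+}{\Lambda+1}.$$

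For $l\le k$, the coordinate $y_l$ is $O(1/\Lambda)$ at $z^-$ by (20), and $O(1)$ at $z^+$. So it is $O(1/\Lambda)$ at $z$. For $l\ge k$, (20) shows that $(G^T\hat x)_l/\varepsilon_k$ is $O(1/\Lambda)$ at $z^-$ and at most $1$ in absolute value at $z^+$. So it too is $O(1/\Lambda)$ at $z$.

Suppose that this happens for arbitrarily large $\Lambda$. Pass to a subsequence on which $k$ is fixed and the bounded vectors $\hat x/\varepsilon_k$, $y$, $u$ belonging to $z$ converge. The limit solves (19), a contradiction. □

For $p<2$ we lower a single product. In $\mathcal N_p(\tau)$ this must be compensated by the other products, whereas in $\mathcal N_p^*(\tau)$ it need not be.

**Lemma 4.2.** *Let $1\le p<2$, $\tau\le\tau_1<1$ and $w^*=e-\tau_1e_1$. There is $c_0=c_0(p,\tau,\tau_1)>0$ such that an obstruction $(G,w^*)$ of order $K$ exists in each of the following cases:*

(i) *$\tau_1=\tau$ and $1\le K\le c_0n^{3-2p}$;*

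(ii) *$\tau_1>\tau$ and $1\le K\le c_0n^{2/p-1}$.*

**Proof.** Here constants may also depend on $\tau_1$. Take $c_0\le1/8$, and let $N$ be the power of two with $n/4<N\le n/2$. Then $K<N$ and $N+1\le n-2K$. A Hadamard matrix supplies vectors $h_1,\dots,h_K\in\{-1,1\}^N$ that are orthogonal to each other and to $e$. Let $\bar h$ be their average. Define the columns of $G$ by
$$a_k=\Big(1,\ \ \gamma(h_k-\bar h)-\frac{1-\tau_1}{N}e,\ \ 0\Big),\qquad \gamma^2=\frac KN\Big(1-\tau_1+\frac{(1-\tau_1)^2}{N}\Big),$$
where the zeros fill the remaining rows. Since $(h_k-\bar h)^T(h_l-\bar h)=-N/K$ for $k\ne l$, we have
$$a_k^Tw^*=0,\qquad \sum_iw_i^*a_{ki}a_{li}=0\ \ (k\ne l),\qquad |a_{ki}|\le8\sqrt{K/n}\ \ (i>1).\tag{21}$$
In particular, $G$ has full column rank.

Suppose that (19) has a solution for some $k$. Put $\xi=x/w^*$, $\zeta=s$ and $w=xs$. The vector $\zeta-e$ lies in the span of the $a_l$ with $l>k$, and $x-w^*$ is orthogonal to all $a_l$ with $l\ge k$. Hence, using (21),
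$$\sum_iw_i^*(\xi_i-1)(\zeta_i-1)=0,\qquad a_k^Tq=0,\quad\text{where }q=w^*(\xi+\zeta-2e).$$
Put
$$g=w_1-w_1^*=\tau_1+u_1\in[\tau_1-\tau,\,2],\qquad R=\sum_{i=2}^n|u_i|.$$
Since $q=w-w^*-w^*(\xi-e)(\zeta-e)$, inequality (4) gives
$$\|q\|_1\le3\|w-w^*\|_1\le3(g+R).$$
The arithmetic–geometric mean inequality gives
$$q_1\ge2\sqrt{w_1w_1^*}-2w_1^*\ge g\sqrt{(1-\tau_1)/2}.$$
As $a_{k1}=1$, the equation $a_k^Tq=0$ and (21) now yield
$$g\le C\sqrt{K/n}\,(g+R).\tag{22}$$

In case (i), $u\perp e$ implies $R\ge|u_1|$, and so $g+R\ge\tau$. Moreover,
$$n^{1-p}R^p\le\sum_{i=2}^n|u_i|^p\le\tau^p-|u_1|^p\le2(\tau-|u_1|)\le2g.$$
Since also $g^p\le2g$, we get
$$0<\tau(g+R)\le(g+R)^p\le2(g^p+R^p)\le8n^{p-1}g.$$
Thus (22) implies $1\le Cn^{p-1}\sqrt{K/n}\le C\sqrt{c_0}$.

In case (ii), we have $g\ge\tau_1-\tau$ and $g+R\le3n^{1-1/p}$. Again (22) implies $1\le C\sqrt{c_0}$. In both cases a small $c_0$ gives a contradiction. □

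For $p>2$ we use two large groups of products of unequal sizes.

**Lemma 4.3.** *Let $2<p\le\infty$. There are $c_0,\epsilon>0$, depending only on $p$ and $\tau$, such that for $1\le K\le c_0n^{1-2/p}$ there is an obstruction of order $K$ whose ray (18) lies in $\mathcal N_p^*((1-2\epsilon)\tau)$.*

**Proof.** Choose $a\in(0,1/2]$ and $\epsilon\in(0,1/4)$ with
$$\|(2-a,1+a,1+a)\|_p\le(1-4\epsilon)\|(2,1,1)\|_p.$$
This is clearly possible for $p=\infty$. For finite $p$ it is possible because the $p$th power of the left side has derivative $p(2-2^{p-1})<0$ at $a=0$.

Put $m=\lfloor(n-4K)/3\rfloor$, $\ell=n-3m\le6K$ and $h=\sqrt{K/n}$. For small $c_0$ we have $m\ge n/4$ and $\ell\le\epsilon m$. Define $b\in(0,5/8)$ by
$$b\,m^{1/p}\|(2,1,1)\|_p=(1+\epsilon)\tau.\tag{23}$$
The matrix $G$ has $K+1$ columns, and we write $y_*$ for $y_{K+1}$. The rows are as follows.

| Entry of $e+Gy$ | Number of rows | Entry of $w^*$ |
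|---|---|---|
| $1+2y_*/(1+2b)$ | $m$ | $1+2b$ |
| $1-y_*/(1-b)$ | $2m$ | $1-b$ |
| $1\pm(y_l+y_*)/h$, $\ 1\le l\le K$ | $2K$ | $1$ |
| $1$ | $\ell-4K$ | $1$ |

Then $G$ has full column rank and $G^Tw^*=0$. On the ray,
$$\begin{aligned}
\delta_p\big(z(t),(1+ab)t\big)&\le b\,(m+\ell)^{1/p}\|(2-a,1+a,1+a)\|_p\\
&\le(1+\epsilon)^2(1-4\epsilon)\tau\le(1-2\epsilon)\tau.
\end{aligned}$$

Suppose that (19) has a solution for some $k$. For $k\le l\le K$, the equation $(G^Tx)_l=0$ says that the two rows $1\pm(y_l+y_*)/h$ have equal multipliers. Take $l=k$. Since $y_k=0$ and both products lie in $[1-\tau,1+\tau]$, we get $|y_*|\le\tau h$. For $l<k$, the two slacks $1\pm y_*/h$ are therefore at least $1-\tau$, and their multipliers are at most $\kappa$.

Let $\alpha$ and $\beta$ be the averages of $x_is_i$ over the first and the second group of rows. The equation $(G^Tx)_{K+1}=0$ gives
$$2m\,\Big|\frac{\alpha}{1+2b+2y_*}-\frac{\beta}{1-b-y_*}\Big|\le\frac{\kappa K}{h}.$$
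Since $K/(mh)=O(h)$ and $y_*=O(h)$, it follows that
$$(1-b)\alpha-(1+2b)\beta=O(h).$$
Also, $u\perp e$ gives $\alpha+2\beta=3+O(\ell/m)=3+O(h)$. These two linear equations have determinant $3$, so
$$\alpha=1+2b+O(h),\qquad \beta=1-b+O(h).$$
Averaging within the two groups does not increase the $p$-norm. Hence, by (23),
$$\tau\ge\|u\|_p\ge(1+\epsilon)\tau-Chn^{1/p}\ge(1+\epsilon)\tau-C\sqrt{c_0}.$$
This is false for small $c_0$. □

We now combine these lemmas.

**Theorem 4.1.** *Fix $\tau\in(0,1)$ and $p\in[1,3/2)\cup(2,\infty]$. For every sufficiently large $n$, there are a linear program with $n$ variables and gaps $\mu_0>\mu_1>0$ with the following properties.*

(i) *From a suitable point of gap $\mu_0$, the full predictor step ends at an optimal solution and lies in $\mathcal N_p^*(\tau)$ except for its endpoint. In particular, $S(\mathcal N_p^*(\tau);\mu_0,\mu_1)=1$.*

(ii) *$S(\mathcal N_p(\tau);\mu_0,\mu_1)$ is $\Omega(n^{3-2p})$ if $p<3/2$, and $\Omega(n^{1-2/p})$ if $p>2$.*

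*Consequently, (1) holds for all $p\in[1,\infty]$.*

**Proof.** Take the largest $K$ allowed by Lemma 4.2(i) if $p<3/2$, and by Lemma 4.3 if $p>2$. In the first case $\delta_p(z(t),t)=\tau$. So in both cases the ray (18) lies in $\mathcal N_p^*(\tau)$, which proves (i). Lemma 4.1 gives (ii). Theorem 3.1 and $\Gamma_p\ge1$ complete the proof of (1). □

We end this section with three remarks.

**Remark 4.1.** Algorithm 3.1 of [11], with outer radius $\tau\le1/2$, accepts any start in $\mathcal N_\infty^*(\tau-(1-\tau)/n)$. For large $n$ this includes the ray of Lemma 4.3. Started there, its first predictor step runs to the optimal solution. On the same problem, every path in $\mathcal N_\infty(\tau)$ from gap $\mu_0$ to gap $\mu_1$ has $\Omega(n)$ segments.

**Remark 4.2.** The gain in segment count persists if the paths must start on the central path. Indeed, for large $t$ the point $z(t)$ can be reached from the central path by $O(1)$ segments in $\mathcal N_p^*(\tau)$.

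For $p<3/2$, join the points with products $t(e-(j/m)\tau e_1)$, $j=0,\dots,m$. The identity (6) also holds for products divided by $t$. With (4), it shows that on each chord
$$\delta_p(\cdot,t)\le\tau-(1-\lambda)\tau/m+C(1-\lambda)/m^2.$$
This is at most $\tau$ for a large constant $m$.

For $p>2$, start at $z(t)$ and keep the multipliers and all $r_k$ fixed. Move $y_*$ to $-b$ and each $y_k$, $k\le K$, to $b$. The products change linearly and end at the values $t$ and $t\pm\varepsilon_kb/2$. For large $t$, the endpoint satisfies $\|u\|_2\le\tau/2$. The product vectors allowed in $\mathcal N_p^*(\tau)$ form a convex cone, so this segment lies in $\mathcal N_p^*(\tau)$. Lemma 2.2 with $\rho=\tau/2$ completes the connection.

**Remark 4.3.** Let $1<p<2$ and $\tau<\tau_1<\tau'<1$. The ray of Lemma 4.2(ii) has $u=\tau_1(e/n-e_1)/(1-\tau_1/n)$, so it lies in $\mathcal N_p(\tau')$ for large $n$. Thus one segment in $\mathcal N_p(\tau')$ can replace $\Omega(n^{2/p-1})$ segments in $\mathcal N_p(\tau)$, with a constant that also depends on $\tau_1$. Since $2/p-1>\max\{3-2p,0\}$, Theorem 3.1 could not have been obtained in this range by enclosing $\mathcal N_p^*(\tau)$ in a usual neighborhood of a larger fixed radius.

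## 5. Conclusions and future work

For feasible methods with straight steps and a fixed radius $\tau\in(0,1)$, the largest saving from least values in the $p$-norm has exponent
$$\lim_{n\to\infty}\frac{\log\Gamma_p(n,\tau)}{\log n}=\max\Big\{3-2p,\ 0,\ 1-\frac2p\Big\}.$$
The two norms treated in [11] lie at opposite extremes. The gain is bounded for the 2-norm and has order $n$ for the $\infty$-norm.

Several questions remain. For $3/2\le p<2$, we do not know whether the factor $\log n$ is necessary. Theorem 3.1 counts segments and does not give an algorithm that finds them without knowing the original path. Finally, our examples use widely separated objective coefficients and a correspondingly large reduction of the gap, whose size we have not bounded. It would be of interest to determine the gain when $\mu_0/\mu_1$ is prescribed.
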